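\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\md}{\operatorname{mod}}
\newcommand{\im}{\operatorname{im}}

\begin{document}

\title{A Sharp Threshold for Partially Coupled Tensor Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Coupled tensor ring (TR) completion links several tensors by requiring some of their cores to agree on a leading block. TR cores are defined only up to changes of basis on the bonds, so such an agreement may be produced by the choice of bases alone. We determine how many independent constraints it really imposes. The answer is an exact formula, valid for any number of rings with ranks and block size constant along the ring and coupled modes of size at least three. A second formula covers two rings with bond-dependent parameters under a balance condition. There is a sharp threshold. For example, two general and unrelated complex rings of rank $R$ and mode size $I\ge3$ can be made to share a $\Gamma\times\Gamma$ block of every slice of every core if and only if $\Gamma<4R/(I+3)$. Below the threshold, coupling does not help local completion under any sampling pattern. From the threshold on, the shared block of a general coupled pair is unique up to changes of basis. The proofs combine Kac's theorem on quiver representations with an inequality for the Lov\'asz extension of a supermodular function.
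\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{ulti-way} data sets from different sources often have modes in common. Coupled decompositions model this by sharing latent factors, so that the observed entries of one tensor carry information about the missing entries of another. When each source also has features of its own, only a part of each factor is shared.

The theory of such models mostly concerns matrix factorizations and the CANDECOMP/PARAFAC (CP) decomposition. Uniqueness conditions are known for wholly shared factors \cite{SDL} and for models with shared and individual components \cite{DK,SS,BUBA}. A unique CP decomposition fixes its columns up to order and scale, so a common column is a property of the data.

The tensor ring (TR) decomposition \cite{Zhao} has a much larger ambiguity, called the gauge: an invertible matrix and its inverse can be inserted at every bond. For a single ring, its effect on uniqueness and dimension is studied in \cite{Molnar,BDG,GPY}. Huang, Liu and Zhu \cite{HLZ} introduced coupled TR completion, in which the slices of the $d$-th cores agree on their leading $\Gamma_d\times\Gamma_{d+1}$ blocks. They call the numbers $\Gamma_d$ coupled distances. Their risk analysis treats wholly shared cores and does not involve these distances.

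A leading block is not gauge invariant. This raises the question studied here: \emph{how much does sharing a block constrain the rings, and do the rings determine the block?} Related questions have been settled for the subrepresentations of a general quiver representation \cite{Schofield} and for the diagonal restrictions of a general tensor \cite{DMZ,PSS}. There one object must contain a prescribed pattern of zeros, whereas here several objects must contain the same unknown block. We know of no earlier answer to this problem. Our contributions are the following.
\begin{enumerate}
\item We compute the exact number $\delta$ of independent constraints, for two rings (Theorem \ref{thm:two}) and for $N$ rings (Theorem \ref{thm:many}). It can be zero when the model has thousands of coupling equations. It can also exceed the number obtained by subtracting gauge parameters from equations.
\item We give conditions under which the shared block is unique, and conditions under which there are infinitely many inequivalent shared blocks (Theorem \ref{thm:unique}). For constant ranks and distances they are complementary, except at a tie.
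\item We show that coupling with $\delta=0$ never helps local completion. If each ring is identifiable, coupling lowers the least number of entries needed for local completion by exactly $\delta$ (Corollary \ref{cor:completion}).
\end{enumerate}

Section \ref{sec:notation} fixes the notation. Section \ref{sec:method} reduces the question to a linear system and bounds its solution space from both sides. Section \ref{sec:main} states the main results, Section \ref{sec:examples} evaluates them in examples, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Notations and Preliminaries}
\label{sec:notation}

\subsection{Notations}

We write $[L]=\{1,\dots,L\}$ and $t_+=\max\{t,0\}$. Matrices are complex unless they are said to be real. A property holds for a \emph{general} point if it holds outside a proper algebraic subset. Closures and dimensions refer to the Zariski topology, and the empty set has dimension $-\infty$.

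\subsection{Preliminaries of coupled tensor rings}

Consider $N\ge2$ rings. Ring $n$ has order $D_n$, and its $d$-th core consists of slices $A^{(n)}_{d,i}$ of size $R_{n,d}\times R_{n,d+1}$, with bond indices read cyclically. It represents the tensor
\[
\mathcal T_n(i_1,\dots,i_{D_n})=\tr\big(A^{(n)}_{1,i_1}\cdots A^{(n)}_{D_n,i_{D_n}}\big).
\]
As in \cite{HLZ}, the first $L$ modes are coupled. Their sizes are $I_1,\dots,I_L$. We treat two cases.
\begin{itemize}
\item In the \emph{open} case $L<D_n$ for all $n$, and the set of relevant bonds is $V=[L+1]$.
\item In the \emph{closed} case $L=D_n$ for all $n$, $V=[L]$, and indices are read modulo $L$.
\end{itemize}
The symbol $\sum'_d$ denotes a sum over $d\in[L-1]$ in the open case and over $d\in[L]$ in the closed case.

Fix distances $1\le\Gamma_v\le\min_nR_{n,v}$ for $v\in V$. Let $\mathbb A$ be the space of all tuples $A=(A^{(n)}_{d,i})$ with $n\in[N]$, $d\in[L]$ and $i\in[I_d]$. The coupling constraint defines the linear subspace $\mathbb W\subseteq\mathbb A$ of tuples of the form
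\begin{equation}
A^{(n)}_{d,i}=\begin{bmatrix}C_{d,i}&B^{(n)}_{d,i}\\ F^{(n)}_{d,i}&*\end{bmatrix},
\qquad C_{d,i}\in\mathbb C^{\Gamma_d\times\Gamma_{d+1}}\text{ independent of }n.
\label{eq:blocks}
\end{equation}
We call $C=(C_{d,i})$ the \emph{shared block} and write $\mathbb S$ for the space of all such $C$.

The gauge group $G=\prod_n\prod_{v\in V}\mathrm{GL}(R_{n,v})$ acts by
\[
A^{(n)}_{d,i}\mapsto g_{n,d}\,A^{(n)}_{d,i}\,g_{n,d+1}^{-1}.
\]
The tensors do not change, provided that in the open case the neighbouring uncoupled cores are transformed by the same rule. Thus $G\mathbb W$ consists of the tuples that can be brought into coupled form. The \emph{number of constraints} imposed by the coupling is
\[
\delta=\dim\mathbb A-\dim\overline{G\mathbb W}.
\]
In particular, $\delta=0$ means that general unrelated rings can be brought into coupled form.

The group $H=\prod_{v\in V}\mathrm{GL}(\Gamma_v)$ acts on $\mathbb S$ by $C_{d,i}\mapsto h_dC_{d,i}h_{d+1}^{-1}$. Shared blocks in the same orbit are called \emph{equivalent}.

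\subsection{The counting function}

For $J\subseteq[L]$ let $V(J)=\bigcup_{d\in J}\{d,d+1\}$. Let $c(J)$ be the number of maximal runs of consecutive modes in $J$. In the closed case runs are cyclic, and the whole ring is one run. Define
\[
e(J)=\sum_{d\in J}I_d\Gamma_d\Gamma_{d+1}-\sum_{v\in V(J)}\Gamma_v^2+c(J).
\]
This is the expected number of parameters of a shared block on $J$, up to equivalence. For real weights $w=(w_v)_{v\in V}\ge0$ put
\[
w(J)=\sum_{d\in J}(w_d+w_{d+1}),\qquad \Phi(w)=\max_{J\subseteq[L]}\{e(J)-w(J)\}.
\]
A set attaining the maximum is a \emph{maximizer} for $w$. The empty set is allowed, so $\Phi(w)\ge0$. The weights that arise from ring $n$ are
\[
u_n=(u_{n,v})_{v\in V},\qquad u_{n,v}=\Gamma_v(R_{n,v}-\Gamma_v).
\]

Let $\kappa(a,b)=\max\{a,b\}/\min\{a,b\}\in[1,\infty]$, with $\kappa(0,0)=1$. We call $w$ \emph{balanced} if
\begin{equation}
I_d\ \ge\ \kappa(\Gamma_d,\Gamma_{d+1})\,\big(2+\kappa(w_d,w_{d+1})\big)\qquad\text{for all }d\in[L].
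\label{eq:balanced}
\end{equation}
For constant distances and constant weights this says only that $I_d\ge3$.

\section{Method}
\label{sec:method}

\subsection{Linearization}

We compute $\delta$ from the differential of the group action, as is done for generic subrank in \cite{DMZ}. A \emph{multiplier} is a family $\Lambda=(\Lambda_{d,i})$ of $\Gamma_{d+1}\times\Gamma_d$ matrices, with $d\in[L]$ and $i\in[I_d]$. For $C\in\mathbb S$, let $\mathbb E(C)$ be the space of multipliers that satisfy
\begin{equation}
\sum_iC_{v,i}\Lambda_{v,i}-\sum_i\Lambda_{v-1,i}C_{v-1,i}=0\qquad(v\in V).
\label{eq:moment}
\end{equation}
In the open case, terms with mode index $0$ or $L+1$ are omitted. For $A\in\mathbb W$, let $\mathbb K(A)$ be the space of tuples $(\Lambda^{(1)},\dots,\Lambda^{(N)})\in\mathbb E(C)^N$ such that $\sum_n\Lambda^{(n)}=0$ and
\begin{equation}
\sum_iF^{(n)}_{d,i}\Lambda^{(n)}_{d,i}=0,\qquad \sum_i\Lambda^{(n)}_{d,i}B^{(n)}_{d,i}=0\qquad(n\in[N],\ d\in[L]).
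\label{eq:private}
\end{equation}
Let $\widetilde\Lambda^{(n)}_{d,i}$ be the $R_{n,d+1}\times R_{n,d}$ matrix with leading block $\Lambda^{(n)}_{d,i}$ and zeros elsewhere. We regard a tuple of multipliers as the linear functional $A'\mapsto\sum_{n,d,i}\tr(\widetilde\Lambda^{(n)}_{d,i}A'^{(n)}_{d,i})$ on $\mathbb A$.

\begin{lemma}
\label{lem:linear}
A general $A\in\mathbb W$ is a smooth point of $\overline{G\mathbb W}$, and $\mathbb K(A)$ is the annihilator of the tangent space at $A$. In particular, $\delta=\dim\mathbb K(A)$.
\end{lemma}

\begin{proof}
The differential of $G\times\mathbb W\to\mathbb A$ at $(1,A)$ has image $\mathbb W+\mathfrak gA$, where $\mathfrak gA$ is the tangent space of the orbit. By generic smoothness and $G$-equivariance, a general $A\in\mathbb W$ is a smooth point of $\overline{G\mathbb W}$ with this tangent space.

The annihilator of $\mathbb W$ consists of the tuples of multipliers with sum zero. Suppressing $n$, a vector of $\mathfrak gA$ has slices $X_dA_{d,i}-A_{d,i}X_{d+1}$ with arbitrary matrices $X_v$. Their leading blocks are
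\[
X_d^{11}C_{d,i}-C_{d,i}X_{d+1}^{11}+X_d^{12}F_{d,i}-B_{d,i}X_{d+1}^{21}.
\]
Pair these with $\Lambda$. The coefficients of the $X_v^{11}$ give (\ref{eq:moment}), and those of the $X_d^{12}$ and $X_{d+1}^{21}$ give (\ref{eq:private}).
\end{proof}

\subsection{Lower Bound}

\begin{lemma}
\label{lem:lower}
If $J_2,\dots,J_N\subseteq J_1\subseteq[L]$, then
$\delta\ge\sum_{n=2}^Ne(J_n)-\sum_{n=1}^Nu_n(J_n)$.
\end{lemma}

\begin{proof}
Let $\mathbb E_J\subseteq\mathbb E(C)$ consist of the multipliers that vanish on the modes outside $J$. For these, only the equations (\ref{eq:moment}) with $v\in V(J)$ matter. The traces of their left sides sum identically to zero over the bonds of each run, and different runs have no bond in common. Hence $\dim\mathbb E_J\ge e(J)$.

Choose $\Lambda^{(n)}\in\mathbb E_{J_n}$ for $n\ge2$, and put $\Lambda^{(1)}=-\sum_{n\ge2}\Lambda^{(n)}\in\mathbb E_{J_1}$. For ring $n$, (\ref{eq:private}) then amounts to at most $u_n(J_n)$ linear equations.
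\end{proof}

\subsection{Upper Bound}

The main task is to exclude further dependencies among the equations. For this we sort the multipliers by rank. The \emph{profile} of $\Lambda$ is $\beta=(x_d,y_d)_{d\in[L]}$, where $x_d$ is the dimension of the span of all rows of $\Lambda_{d,1},\dots,\Lambda_{d,I_d}$, and $y_d$ is the dimension of the span of all their columns. Every profile belongs to the box
\[
\mathbb B=\{\beta\in\mathbb Z^{2L}:\ 0\le x_d\le\Gamma_d,\ 0\le y_d\le\Gamma_{d+1}\}.
\]
For $\beta\in\mathbb B$ define
\begin{align*}
p(\beta)&=1+\sum_d\big(I_dx_dy_d-x_d^2-y_d^2\big)+{\sum_d}'\,y_dx_{d+1},\\
m(\beta)&=\max\Big\{\sum_jp(\gamma_j):\ \beta=\sum_j\gamma_j,\ \gamma_j\in\mathbb B\setminus\{0\}\Big\},\qquad m(0)=0,\\
\langle w,\beta\rangle&=\sum_d\Big(w_d\frac{x_d}{\Gamma_d}+w_{d+1}\frac{y_d}{\Gamma_{d+1}}\Big).
\end{align*}
Let $\beta_J\in\mathbb B$ have $(x_d,y_d)=(\Gamma_d,\Gamma_{d+1})$ for $d\in J$, and $(x_d,y_d)=(0,0)$ otherwise.

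\begin{lemma}
\label{lem:strata}
Let $A\in\mathbb W$ be general. For all $\beta_1,\dots,\beta_N\in\mathbb B$ and every $k\in[N]$, the set of elements of $\mathbb K(A)$ with profiles $\beta_1,\dots,\beta_N$ has dimension at most
\[
\sum_{n\ne k}m(\beta_n)-\sum_{n=1}^N\langle u_n,\beta_n\rangle .
\]
\end{lemma}

\begin{lemma}
\label{lem:corner}
If $w$ is balanced, then $m(\beta)-\langle w,\beta\rangle\le\Phi(w)$ for all $\beta\in\mathbb B$. Equality implies that $\beta=\beta_J$ for some maximizer $J$ for $w$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:strata} and \ref{app:corner}. They will show that, on each mode, a general solution of the linear system either vanishes or has full row and column span. Both the value of $\delta$ and the uniqueness of the shared block come from this alternative.

\section{Exact Number of Constraints}
\label{sec:main}

The three theorems below are proved in Appendix \ref{app:theorems}. The first concerns the two-ring model of \cite{HLZ}, with ranks and distances that may vary from bond to bond.

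\begin{theorem}
\label{thm:two}
Let $N=2$ and $w_v=\Gamma_v(R_{1,v}+R_{2,v}-2\Gamma_v)$. If $w$ is balanced, then
\[
\delta=\max_{J\subseteq[L]}\{e(J)-w(J)\}.
\]
\end{theorem}

The term $J=[L]$ is the direct count of equations minus effective gauge parameters. The theorem says that this count becomes exact once we discard the modes on which the gauge has parameters to spare.

\begin{theorem}
\label{thm:many}
Let $N\ge2$ and $I_d\ge3$ for all $d\in[L]$. Suppose that $\Gamma_v=\Gamma$ and $R_{n,v}=\Gamma+E_n$ for all $v\in V$, where $0\le E_1\le\dots\le E_N$. Put
\[
\tau=\min_{2\le k\le N}\frac{E_1+\dots+E_k}{k-1},\qquad
\varphi(s)=\max_{J\subseteq[L]}\{e(J)-2\Gamma s|J|\}.
\]
Then
\[
\delta=\sum_{n=2}^N\varphi\big(\max\{E_n,\tau\}\big).
\]
\end{theorem}

In the setting of Theorem \ref{thm:many}, let $w$ denote the constant weight $\Gamma\tau$. For $N=2$ this agrees with the weight in Theorem \ref{thm:two}.

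\begin{theorem}
\label{thm:unique}
Assume the hypotheses of Theorem \ref{thm:two} or Theorem \ref{thm:many}. Let $A\in\mathbb W$ be general, with shared block $C$.
\begin{enumerate}
\item[(a)] Let $J^*$ be the intersection of all maximizers for $w$. If $C'$ is the shared block of any point of $GA\cap\mathbb W$, then there is $h\in H$ such that $C'_{d,i}=h_dC_{d,i}h_{d+1}^{-1}$ for all $d\in J^*$ and all $i$.
\item[(b)] In the setting of Theorem \ref{thm:many}, suppose that $E_1>0$ and that $[L]$ is not a maximizer for $w$. Then the points of $GA\cap\mathbb W$ have infinitely many inequivalent shared blocks.
\end{enumerate}
\end{theorem}

For equal ranks and mode sizes, these statements reduce to a single threshold.

\begin{corollary}
\label{cor:uniform}
Let all ranks equal $R$, all distances equal $\Gamma$, and all coupled modes have size $I\ge3$. Put
\[
\delta_0=(N-1)\big((LI-|V|)\Gamma^2+1\big)-2NL\Gamma(R-\Gamma).
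\]
Then $\delta=(\delta_0)_+$. The shared block of a general coupled tuple is unique up to equivalence if $\delta_0>0$, and there are infinitely many inequivalent ones if $\delta_0<0$. For two rings in the closed case,
\[
\delta=\big(L\Gamma\,((I+3)\Gamma-4R)+1\big)_+,
\]
which vanishes exactly when $\Gamma<4R/(I+3)$.
\end{corollary}

\begin{proof}
We have $e(J)=(I-1)\Gamma^2|J|-(\Gamma^2-1)c(J)$, except that $e([L])=(I-1)\Gamma^2L+1$ in the closed case. Hence $e(J)\le e([L])\,|J|/L$ for every $J$. Since $\tau=N(R-\Gamma)/(N-1)$, it follows that
\[
(N-1)\big(e(J)-2\Gamma\tau|J|\big)\le\delta_0\,|J|/L,
\]
with equality for $J=\emptyset$ and $J=[L]$. So $[L]$ is the only maximizer if $\delta_0>0$. If $\delta_0<0$, then $[L]$ is not a maximizer and $R>\Gamma$. Apply Theorems \ref{thm:many} and \ref{thm:unique}.
\end{proof}

We now turn to the completion of real tensors. A sampling pattern $(\mathbb O_1,\dots,\mathbb O_N)$ lists the observed entries. It is \emph{locally sufficient} for a model at given real cores if all nearby real cores of the model with the same observed entries produce the same tensors. Let $\Delta_n$ be the dimension of the set of tensors with the mode sizes and ranks of ring $n$. Call ring $n$ \emph{identifiable} if a general such tensor determines its cores up to gauge.

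\begin{corollary}
\label{cor:completion}
The following hold at general real coupled cores.
\begin{enumerate}
\item[(a)] If $\delta=0$, a pattern is locally sufficient for the coupled model if and only if each $\mathbb O_n$ is locally sufficient for ring $n$ alone.
\item[(b)] If all rings are identifiable, the least size of a locally sufficient pattern is $\sum_n\Delta_n$ without coupling and $\sum_n\Delta_n-\delta$ with coupling. Moreover, under its hypotheses, Theorem \ref{thm:unique}(a) applies to every coupled decomposition of $\mathcal T_1,\dots,\mathcal T_N$ with the given ranks.
\end{enumerate}
A ring of order $D$, constant rank $R\ge2$ and mode sizes at least $I\ge2$ is identifiable if $D\ge6\lceil\log_IR\rceil$, or if $D\ge3$ and $I\ge R^2$.
\end{corollary}

The proof is in Appendix \ref{app:completion}. The last sentence is a consequence of \cite{Molnar}. Part (a) needs no identifiability assumption.

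\section{Numerical Examples}
\label{sec:examples}

The values in this section are evaluations of the formulas above. No simulations are involved.

\subsection{Tensors with Small Modes}

Consider tensors of order $12$ with all modes of size $4$, such as reshaped $4096\times4096$ images. Take $R=14$ and couple all modes. These rings are identifiable by Corollary \ref{cor:completion}. Table \ref{tab} compares $\delta$ with the number $(N-1)LI\Gamma^2$ of equations in the model.

\begin{table}[h]
\centering
\caption{Independent constraints / coupling equations for $I=4$, $R=14$, $L=12$ (closed case).}
\label{tab}
\begin{tabular}{ccccc}
\toprule
 & $\Gamma=6$ & $\Gamma=7$ & $\Gamma=8$ & $\Gamma=9$\\
\midrule
$N=2$ & 0 / 1728 & 0 / 2352 & 1 / 3072 & 757 / 3888\\
$N=3$ & 0 / 3456 & 2 / 4704 & 1154 / 6144 & 2594 / 7776\\
$N=9$ & 8 / 13824 & 3536 / 18816 & 8072 / 24576 & 13616 / 31104\\
\bottomrule
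\end{tabular}
\end{table}

Two general unrelated rings can be made to share a quarter of all their core entries. At $\Gamma=8$, the $3072$ equations amount to one constraint, and yet the shared block is already unique. At $\Gamma=7$, three coupled tensors determine their shared block although no two of them do.

\subsection{Tensors with Large Modes}

The synthetic tensors of \cite{HLZ} have order $4$ and mode size $20$. For two such rings with $R=8$ and $L=3$, Corollary \ref{cor:uniform} gives $\delta=(68\Gamma^2-96\Gamma+1)_+$. The distances $\Gamma=1,2,3$ therefore impose $0$, $81$ and $325$ constraints on the cores, out of $60$, $240$ and $540$ equations.

Their Licorice data are coupled along two modes, of sizes $240$ and $12$. For $R=8$ and $\Gamma=2$, the values of $e(J)-w(J)$ at $J=\{1\},\{2\},\{1,2\}$ are $905$, $-7$ and $901$. Hence $\delta=905$, which exceeds the direct count $901$. Coupling the short mode adds no constraint. The shared block is unique on the long mode, but not on the two modes together.

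\subsection{The Role of the Hypotheses}

Condition (\ref{eq:balanced}) cannot simply be dropped. In the open case take $N=2$, $L=1$, $I_1=2$ and $R=\Gamma\ge2$. Two general matrix pencils are equivalent exactly when their $\Gamma$ eigenvalues agree. Thus $\delta=\Gamma$, while $\Phi(w)=1$.

Over the reals, $\delta=0$ implies that an open set of tuples can be brought into coupled form, but this set need not be dense. In the open case take $N=2$, $L=1$, $I_1=5$, $R=2$ and $\Gamma=1$, so that $\delta=0$. If the five slices of a real core span $\mathbb R^{2\times2}$, its possible leading blocks are the nonzero points of a quadric cone of signature $(2,2)$ in a hyperplane of $\mathbb R^5$. Every such cone occurs. The cones
\[
\{t_5=0,\ t_1^2+t_2^2=t_3^2+t_4^2\}\quad\text{and}\quad\{t_4=0,\ t_1^2+t_2^2=2t_3^2+t_5^2\}
\]
meet only at the origin. By compactness, this persists under small perturbations of the cores.

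\section{Conclusion}
\label{sec:conclusion}

We have computed the number of constraints imposed by partial sharing of TR cores, and found when the shared block is determined by the rings. The formulas tell how large the coupled distances must be before coupling can help local completion. They concern exact data and say nothing about stability under noise. Coupled modes of size two, unbalanced parameters, and bond-dependent ranks for more than two rings remain open.

\appendices

\section{Proof of Lemma \ref{lem:strata}}
\label{app:strata}

\subsection{Counting orbits}

Let an algebraic group act on a constructible set $Y$, and let $Y_k$ be the union of the orbits of dimension $k$. The \emph{modality} is $\md(Y)=\max_k(\dim Y_k-k)$. We use two known facts.

First, let $f:Z\to Y$ be an equivariant morphism each of whose fibres lies in one orbit. Then
\begin{equation}
\md(Z)=\md(f(Z))\le\md(Y).
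\label{eq:transfer}
\end{equation}
Indeed, consider the set $Z_{k,l}$ of points $z$ whose orbit has dimension $k$ and for which the orbit of $f(z)$ has dimension $l$. The fibre through $z$ is an orbit of the stabilizer of $f(z)$, so it has dimension $k-l$. Hence $\dim Z_{k,l}-k=\dim f(Z_{k,l})-l$, and we maximize over $k$ and $l$.

The second fact is a form of Kac's theorem \cite{Kac}. Let $Q$ be a quiver, that is, a finite directed multigraph, and let $\alpha$ assign a dimension to each vertex. The space $\operatorname{Rep}(Q,\alpha)$ consists of one linear map $\mathbb C^{\alpha_a}\to\mathbb C^{\alpha_b}$ for each arrow $a\to b$. The group $\prod_a\mathrm{GL}(\alpha_a)$ acts by change of basis. Put $p_Q(\alpha)=1-\sum_a\alpha_a^2+\sum_{a\to b}\alpha_a\alpha_b$. Then
\begin{equation}
\md\operatorname{Rep}(Q,\alpha)\le\max\sum_jp_Q(\gamma_j),
\label{eq:kac}
\end{equation}
where the maximum is over all decompositions of $\alpha$ into nonzero nonnegative integer vectors $\gamma_j$.

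To read this off from the literature, note that the zero fibre of the moment map consists of the pairs formed by a representation and a functional annihilating the tangent space of its orbit. Its dimension is therefore $\dim\operatorname{Rep}(Q,\alpha)+\md\operatorname{Rep}(Q,\alpha)$. By \cite[Theorem 4.4]{CB}, this dimension equals $\dim\operatorname{Rep}(Q,\alpha)+\max\sum_jp_Q(\gamma_j)$, with the $\gamma_j$ restricted to positive roots.

\subsection{Multipliers with a given profile}

Let $Y_\beta$ be the set of all multipliers with profile $\beta$. The group $H$ acts on it by $\Lambda_{d,i}\mapsto h_{d+1}\Lambda_{d,i}h_d^{-1}$. We claim that
\begin{equation}
\md(Y_\beta)\le m(\beta).
\label{eq:modY}
\end{equation}

Every $\Lambda\in Y_\beta$ factors as $\Lambda_{d,i}=S_dM_{d,i}T_d$, where $T_d:\mathbb C^{\Gamma_d}\to\mathbb C^{x_d}$ is surjective and $S_d:\mathbb C^{y_d}\to\mathbb C^{\Gamma_{d+1}}$ is injective. Let $Z$ be the variety of all such factorizations. It carries an action of $H\times H'$, where $H'=\prod_d\mathrm{GL}(x_d)\times\mathrm{GL}(y_d)$. The fibres of the surjection $Z\to Y_\beta$ are $H'$-orbits, so $\md(Z)=\md(Y_\beta)$ by (\ref{eq:transfer}).

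Let $Q$ have vertices $d^-$ and $d^+$ for $d\in[L]$, of dimensions $x_d$ and $y_d$. Give it $I_d$ arrows $d^-\to d^+$, and one arrow $d^+\to(d+1)^-$ for each $d$ in the range of $\sum'$. Then $p_Q=p$. Consider the equivariant map
\[
Z\to\operatorname{Rep}(Q,\beta),\qquad(S,M,T)\mapsto\big((M_{d,i}),\,(T_{d+1}S_d)\big).
\]
By (\ref{eq:transfer}) and (\ref{eq:kac}), the claim follows if each fibre lies in one $H$-orbit.

This can be checked one bond at a time. An end bond carries only an injection or only a surjection, and the general linear group is transitive on these. At any other bond, let $S,S'$ be injective and $T,T'$ surjective, with $TS=T'S'$. After a change of basis we may assume $T=T'$. Define $h$ on $\im S$ by $hS=S'$. It maps $\im S\cap\ker T=S(\ker TS)$ bijectively onto $\im S'\cap\ker T$. Extend this restriction to an automorphism of $\ker T$. Together, the two maps define an automorphism of
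\[
\im S+\ker T=T^{-1}(\im TS)=\im S'+\ker T.
\]
Extend it by the identity on a complement. Then $hS=S'$ and $Th=T$, which proves (\ref{eq:modY}).

\subsection{Bounding the solution set}

For fixed $\Lambda$, equations (\ref{eq:moment}) say that $C$ annihilates the tangent space of the orbit $H\Lambda$ under the trace pairing. They therefore define a subspace of $\mathbb S$ of codimension $\dim H\Lambda$. Hence
\[
\dim\{(C,\Lambda):\Lambda\in Y_\beta\cap\mathbb E(C)\}=\dim\mathbb S+\md(Y_\beta).
\]
By (\ref{eq:modY}) and the theorem on fibre dimensions, there is a dense open set $\mathbb S^\circ\subseteq\mathbb S$ on which $\dim(Y_\beta\cap\mathbb E(C))\le m(\beta)$ for all $\beta\in\mathbb B$.

Fix $C\in\mathbb S^\circ$. In a tuple of multipliers with sum zero, $\Lambda^{(k)}$ is determined by the others. So the tuples with sum zero and $\Lambda^{(n)}\in Y_{\beta_n}\cap\mathbb E(C)$ form a set of dimension at most $\sum_{n\ne k}m(\beta_n)$.

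Fix such a tuple, and write $\beta_n=(x_d,y_d)_d$. Equations (\ref{eq:private}) impose exactly $(R_{n,d}-\Gamma_d)x_d$ independent linear conditions on $(F^{(n)}_{d,i})_i$, and exactly $(R_{n,d+1}-\Gamma_{d+1})y_d$ on $(B^{(n)}_{d,i})_i$. These groups of variables are disjoint, so there are $\sum_n\langle u_n,\beta_n\rangle$ independent conditions in all.

Consequently, the pairs formed by a point $A\in\mathbb W$ with $C\in\mathbb S^\circ$ and an element of $\mathbb K(A)$ with the given profiles form a set of dimension at most
\[
\dim\mathbb W+\sum_{n\ne k}m(\beta_n)-\sum_n\langle u_n,\beta_n\rangle.
\]
Take the fibre over a general $A$. There are finitely many choices of the profiles and of $k$, so the lemma follows. \qed

\section{Proof of Lemma \ref{lem:corner}}
\label{app:corner}

\subsection{Extending the counting function}

Put $P_d=I_d\Gamma_d\Gamma_{d+1}$. Let $\epsilon=1$ in the closed case and $\epsilon=0$ in the open case. Then
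\begin{equation}
\begin{aligned}
e(J)&=\sum_{d\in J}\big(P_d-\Gamma_d^2-\Gamma_{d+1}^2\big)+{\sum_d}'\,\Gamma_{d+1}^2\,\mathbf 1[d,d+1\in J]+c(J),\\
c(J)&=|J|-{\sum_d}'\,\mathbf 1[d,d+1\in J]+\epsilon\,\mathbf 1[J=[L]].
\end{aligned}
\label{eq:expand}
\end{equation}
Since $\Gamma_{d+1}^2-1\ge0$, the function $e$ is supermodular: $e(J\cap J')+e(J\cup J')\ge e(J)+e(J')$.

For $z\in[0,1]^L$ let $J_t=\{d:z_d>t\}$. The Lov\'asz extensions \cite{Lovasz} of $e$ and $c$ are $\hat e(z)=\int_0^1e(J_t)\,dt$ and $\hat c(z)=\int_0^1c(J_t)\,dt$. Integrating (\ref{eq:expand}) gives
\begin{equation}
\hat e(z)=\sum_d\big(P_d-\Gamma_d^2-\Gamma_{d+1}^2\big)z_d+{\sum_d}'\,\Gamma_{d+1}^2\min\{z_d,z_{d+1}\}+\hat c(z).
\label{eq:ehat}
\end{equation}
It also shows that $\hat e$ is a linear function plus $\sum'_d(\Gamma_{d+1}^2-1)\min\{z_d,z_{d+1}\}+\epsilon\min_dz_d$. Hence $\hat e$ is superadditive. Every nonempty set has at least one run, so $\hat c(z)\ge\max_dz_d$.

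For $\beta\in\mathbb B$ put $\xi_d=x_d/\Gamma_d$ and $\eta_d=y_d/\Gamma_{d+1}$, and define
\[
z_d(\beta)=\lambda_d\xi_d+(1-\lambda_d)\eta_d,\qquad\lambda_d=\frac{w_d}{w_d+w_{d+1}},
\]
with $\lambda_d=1/2$ if both weights vanish. Write $\kappa_d=\kappa(w_d,w_{d+1})$, which is finite because $w$ is balanced. Both $\lambda_d$ and $1-\lambda_d$ are at least $1/(1+\kappa_d)$. The map $\beta\mapsto z(\beta)$ is linear, and for $z=z(\beta)$ we have
\begin{equation}
\langle w,\beta\rangle=\sum_d(w_d+w_{d+1})z_d=\int_0^1w(J_t)\,dt.
\label{eq:cost}
\end{equation}

\subsection{The inequality for one summand}

We claim that for every nonzero $\beta\in\mathbb B$,
\begin{equation}
p(\beta)\le\hat e(z(\beta)),\quad\text{with strict inequality unless }\beta=\beta_J\text{ for some }J.
\label{eq:key}
\end{equation}

Write $z=z(\beta)$. Since $\eta_d,\xi_{d+1}\in[0,1]$,
\[
\eta_d\xi_{d+1}\le\min\{\eta_d,\xi_{d+1}\}\le\min\{z_d,z_{d+1}\}+(\eta_d-z_d)_++(\xi_{d+1}-z_{d+1})_+ .
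\]
Apply this to the terms $y_dx_{d+1}=\Gamma_{d+1}^2\eta_d\xi_{d+1}$ of $p(\beta)$, and compare with (\ref{eq:ehat}). We obtain
\begin{equation}
\hat e(z)-p(\beta)\ge\hat c(z)-1+\sum_dr_d.
\label{eq:slack}
\end{equation}
Here, writing $a=\Gamma_d$, $b=\Gamma_{d+1}$ and dropping the index $d$,
\[
r=(P-a^2-b^2)z-P\xi\eta+a^2\xi^2+b^2\eta^2-a^2(\xi-z)_+-b^2(\eta-z)_+ .
\]

This expression is symmetric under exchanging $(a,\xi)$ with $(b,\eta)$, so assume $\xi\le\eta$. Then $\xi\le z\le\eta$, and
\[
r=(P-a^2)(z-\xi)+P\xi(1-\eta)-a^2\xi(1-\xi)-b^2\eta(1-\eta).
\]
Let $\mu=\max\{a,b\}^2$. Condition (\ref{eq:balanced}) says that $P\ge\mu(2+\kappa_d)$. Thus $P\ge3\mu$ and $P-a^2\ge\mu(1+\kappa_d)$. Also $z-\xi\ge(\eta-\xi)/(1+\kappa_d)$. Therefore
\begin{align*}
r&\ge\mu\big[(\eta-\xi)+3\xi(1-\eta)-\xi(1-\xi)-\eta(1-\eta)\big]\\
&=\mu\big[\xi(1-\eta)+(\eta-\xi)^2\big]\ \ge\ 0.
\end{align*}
In fact $r\ge1$ unless $(\xi,\eta)$ is $(0,0)$ or $(1,1)$, because $a\xi$ and $b\eta$ are integers:
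\begin{itemize}
\item if $\xi>0$ and $\eta<1$, then $\xi(1-\eta)\ge1/(ab)$;
\item if $\xi=0<\eta$, then $(\eta-\xi)^2\ge1/b^2$;
\item if $\xi<1=\eta$, then $(\eta-\xi)^2\ge1/a^2$.
\end{itemize}
If $\beta=\beta_J$, then $\hat c(z)=c(J)\ge1$, and the right side of (\ref{eq:slack}) is nonnegative. Otherwise some $r_d\ge1$ and $\hat c(z)\ge\max_dz_d>0$, so it is positive. This proves (\ref{eq:key}).

\subsection{Summing the inequalities}

The lemma is clear for $\beta=0=\beta_\emptyset$. Otherwise let $\beta=\sum_j\gamma_j$ attain $m(\beta)$. By (\ref{eq:key}) and superadditivity,
\[
m(\beta)\le\sum_j\hat e(z(\gamma_j))\le\hat e(z(\beta)).
\]
Together with (\ref{eq:cost}), this gives
\[
m(\beta)-\langle w,\beta\rangle\le\int_0^1\big(e(J_t)-w(J_t)\big)\,dt\le\Phi(w).
\]
If equality holds, each $\gamma_j$ equals $\beta_{K_j}$ for some set $K_j$. These sets are disjoint because $\beta\in\mathbb B$. So $\beta=\beta_J$ for their union $J$. Then $J_t=J$ for all $t\in[0,1)$, and $J$ is a maximizer. \qed

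\section{Proofs of Theorems \ref{thm:two}--\ref{thm:unique}}
\label{app:theorems}

Let $A\in\mathbb W$ be general. The linear space $\mathbb K(A)$ has dimension $\delta$, and the profiles of its elements are constant on a dense open subset. Denote these profiles by $\beta_1,\dots,\beta_N$. Lemma \ref{lem:strata} gives
\begin{equation}
\delta\le\sum_{n\ne k}m(\beta_n)-\sum_n\langle u_n,\beta_n\rangle\qquad\text{for every }k\in[N].
\label{eq:master}
\end{equation}

\subsection{Proof of Theorem \ref{thm:two}}

Here $w=u_1+u_2$. Lemma \ref{lem:lower} with $J_1=J_2$ gives $\delta\ge\Phi(w)$. Since $\Lambda^{(2)}=-\Lambda^{(1)}$, we have $\beta_1=\beta_2$. By (\ref{eq:master}) and Lemma \ref{lem:corner},
\[
\delta\le m(\beta_1)-\langle w,\beta_1\rangle\le\Phi(w).
\]
Hence equality holds throughout. In particular, $\beta_1=\beta_J$ for a maximizer $J$ for $w$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

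Put $s_n=\max\{E_n,\tau\}$. Since $\tau\ge E_1$, we have $s_1=\tau$. By the definition of $\tau$,
\[
\sum_n(\tau-E_n)_+=\max_{0\le k\le N}\Big(k\tau-\sum_{n\le k}E_n\Big)=\tau.
\]
Let $\theta_n=(1-E_n/\tau)_+$ if $\tau>0$, and let $\theta=(1,0,\dots,0)$ if $\tau=0$. In both cases
\begin{equation}
\theta_n\ge0,\qquad\sum_n\theta_n=1,\qquad E_n=(1-\theta_n)s_n,\qquad s_n=\tau\text{ whenever }\theta_n>0.
\label{eq:theta}
\end{equation}
We write $\Gamma s$ also for the constant weight with that value. It is balanced, and $\Phi(\Gamma s)=\varphi(s)$.

\emph{Upper bound.} Average (\ref{eq:master}) over $k$ with weights $\theta_k$. By (\ref{eq:theta}) and Lemma \ref{lem:corner},
\begin{equation}
\delta\le\sum_n(1-\theta_n)\big(m(\beta_n)-\langle\Gamma s_n,\beta_n\rangle\big)
\le\sum_n(1-\theta_n)\varphi(s_n)=\sum_{n\ge2}\varphi(s_n).
\label{eq:upper}
\end{equation}

\emph{Lower bound.} We choose nested maximizers by the usual argument for supermodular functions \cite{Topkis}. Let $f_s(J)=e(J)-2\Gamma s|J|$, and let $J_1$ maximize $f_\tau$. If $s\ge\tau$ and $J$ maximizes $f_s$, then
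\[
f_s(J\cap J_1)+f_\tau(J\cup J_1)\ge f_s(J)+f_\tau(J_1)+2\Gamma(s-\tau)|J\setminus J_1|.
\]
So $J\cap J_1$ also maximizes $f_s$. We can therefore choose maximizers $J_n\subseteq J_1$ of $f_{s_n}$, with $J_n=J_1$ whenever $s_n=\tau$. By (\ref{eq:theta}), $\sum_nE_n|J_n|=\sum_{n\ge2}s_n|J_n|$. Lemma \ref{lem:lower} now gives
\[
\delta\ge\sum_{n\ge2}e(J_n)-2\Gamma\sum_nE_n|J_n|=\sum_{n\ge2}\varphi(s_n).
\]
Thus equality holds in (\ref{eq:upper}). If $E_1>0$, then $\theta_1<1$, and Lemma \ref{lem:corner} again shows that $\beta_1=\beta_J$ for a maximizer $J$ for $w=\Gamma\tau$. \qed

\subsection{Proof of Theorem \ref{thm:unique}}

(a) We recover the shared block from the tangent space at $A$. This idea is familiar from the identifiability theory of tensor rank \cite{CO}.

In the setting of Theorem \ref{thm:many} with $E_1=0$, the shared block consists of the whole cores of ring $1$, and the statement is immediate. In all other cases we have shown that $\beta_1=\beta_J$ with $J\supseteq J^*$. Choose an element of $\mathbb K(A)$ whose first multiplier has this profile.

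Let $g\in G$ be any element with $gA\in\mathbb W$, and let $C'$ be the shared block of $gA$. The linear space $g^{-1}\mathbb W$ contains $A$ and lies in $G\mathbb W$, so it lies in the tangent space at $A$. By Lemma \ref{lem:linear}, the chosen element annihilates it. Writing $g_v=g_{1,v}$, we conclude that every matrix
\[
g_{d+1}\,\widetilde\Lambda^{(1)}_{d,i}\,g_d^{-1}
\]
vanishes outside its leading $\Gamma_{d+1}\times\Gamma_d$ block.

Let $d\in J$. The columns of the matrices $\widetilde\Lambda^{(1)}_{d,i}$ together span the first $\Gamma_{d+1}$ coordinate directions. Hence the lower left block of $g_{d+1}$ is zero. Their rows span the first $\Gamma_d$ coordinate directions. Hence the upper right block of $g_d^{-1}$, and so that of $g_d$, is zero.

For $v\in V(J)$, let $h_v$ be the leading block of $g_v$. It is invertible because $g_v$ is block triangular. Let $h_v$ be the identity for the other $v$. For $d\in J$, the leading block of $g_dA^{(1)}_{d,i}g_{d+1}^{-1}$ is then $C'_{d,i}=h_dC_{d,i}h_{d+1}^{-1}$.

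(b) Adjoin one more ring, of rank $\Gamma$, and consider the tuples of the enlarged system that can be brought into coupled form. They are the pairs $(C',A')\in\mathbb S\times\mathbb A$ such that $C'$ is equivalent to the shared block of a point of $GA'\cap\mathbb W$. For the list $0,E_1,\dots,E_N$, the minimum in Theorem \ref{thm:many} equals $E_1$. So this irreducible set of pairs has codimension $\delta'=\sum_{n=1}^N\varphi(E_n)$. It projects onto $G\mathbb W$, and its fibre over the general point $A$ has dimension $\dim\mathbb S-\delta'+\delta$.

The function $\varphi$ is convex, so (\ref{eq:theta}) gives
\begin{equation}
\varphi(E_n)\le(1-\theta_n)\varphi(s_n)+\theta_n\varphi(0).
\label{eq:chord}
\end{equation}
By (\ref{eq:expand}), $e$ is strictly increasing under inclusion. Hence $\varphi(s)=f_s([L])$ for small $s\ge0$. By assumption this fails at $s=\tau$, so $\varphi$ is not affine on $[0,\tau]$. Since $E_1>0$ and $\theta_1=\max_n\theta_n$, we have $0<\theta_1<1$. Thus (\ref{eq:chord}) is strict for $n=1$.

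Summing over $n$ gives $\delta'<\delta+e([L])$. The fibre over $A$ therefore has dimension greater than $\dim\mathbb S-e([L])=\dim H-1$. A common scalar on all bonds acts trivially, so every $H$-orbit has dimension at most $\dim H-1$. Hence the fibre contains infinitely many orbits. \qed

\section{Proof of Corollary \ref{cor:completion}}
\label{app:completion}

Real points are Zariski dense in $\mathbb W$, and the rank of a real matrix is the same over $\mathbb R$ and over $\mathbb C$. So $\mathbb W+\mathfrak gA$ has codimension $\delta$ also over the reals, at a general real $A\in\mathbb W$.

(a) If each $\mathbb O_n$ is locally sufficient for its own ring, then the pattern is clearly locally sufficient for the coupled model. Conversely, when $\delta=0$ the real map $G\times\mathbb W\to\mathbb A$ is a submersion at $(1,A)$, and so it is open there. Every small perturbation of the cores is then gauge equivalent to a small perturbation within the coupled model. Applying this to perturbations of ring $n$ alone proves the converse.

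(b) At general cores, the map to the tensors and the map to the observed entries both have locally constant Jacobian rank. By the constant rank theorem, a pattern is locally sufficient exactly when these two ranks agree. Choosing a basis among the rows of the Jacobian, we see that the least size of such a pattern is the rank of the map to the tensors.

Let $\mathbb U$ be the space of uncoupled cores. The space $\mathbb W\oplus\mathbb U$ projects onto the space of cores of each single ring, so at a general point every ring has general cores. On $\mathbb A\oplus\mathbb U$, the Jacobian at this point has rank $\sum_n\Delta_n$. By identifiability and generic smoothness, its kernel is the tangent space of the gauge orbit. The sum of this kernel and $\mathbb W\oplus\mathbb U$ is $(\mathbb W+\mathfrak gA)\oplus\mathbb U$, which has codimension $\delta$. So the restriction of the Jacobian to $\mathbb W\oplus\mathbb U$ has rank $\sum_n\Delta_n-\delta$. Identifiability also shows that the first $L$ cores of any coupled decomposition of the same tensors lie in $GA\cap\mathbb W$.

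It remains to prove the identifiability criterion. Call a window of consecutive cores \emph{injective} if the products of its slices span all $R\times R$ matrices. By \cite[Corollary 2]{Molnar}, two decompositions of the same tensor of order $D\ge3\ell$ are gauge equivalent if in both of them every window of length $\ell$ is injective.

It suffices to verify this hypothesis for one decomposition. Indeed, its longer windows are then injective as well \cite[Lemma 4]{Molnar}. So the unfolding that separates a window of length $\ell$ from its complement has rank $R^2$. This forces that window to be injective in every decomposition of rank $R$.

Injectivity is an open condition, so for each window we need only one example. If $I\ge R^2$, take $\ell=1$. In general take $\ell=2k$ with $k=\lceil\log_IR\rceil$. Let $b_0,\dots,b_{R-1}$ be the standard basis, and put $b_j=0$ for $j\ge R$. Define $M_ib_j=b_{Ij+i}$ for $0\le i<I$. The vectors $M_{i_1}\cdots M_{i_k}b_0$ include the whole basis. Use the slices $M_i$ in the first $k$ cores and $M_i^{\mathrm T}$ in the next $k$, and multiply the slices of the $k$-th core on the right by $b_0b_0^{\mathrm T}$. The products over the window then include every matrix unit. \qed

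\end{document}
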